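# Approximate Counterfactual Invariance and Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the classification of counterfactually invariant functions is stable. Fawkes and Evans (2023) proved that in almost every discrete causal model such functions use only non-descendants of the intervening variable. We ask whether nearly invariant functions must be nearly of this form. We show that the best constant $\gamma$ in this statement is governed by a site percolation probability $\theta$ on the causal graph. Under Lebesgue measure on all noise distributions, $\gamma/\theta\to1$ in probability as the model grows, uniformly over graphs. With independent noise and $n$ descendants, $\gamma$ typically lies between $\theta^2/n^3$ and $\theta$ up to constants, and losses of both kinds are unavoidable. The results hold for every DAG and all finite domains.

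## 1 Introduction

Causal models give a precise meaning to the demand that a predictor ignore a spurious or sensitive variable $Z$. A function is *counterfactually invariant* if its value would be unchanged under any intervention on $Z$ (Veitch et al., 2021). The same requirement appears in work on fairness (Kusner et al., 2017).

Functions of the non-descendants of $Z$ always have this property. Fawkes and Evans (2023, Proposition 4.6) showed that, outside a Lebesgue null set of discrete models, no other function does. However, a learned predictor is at best approximately invariant. A null set result cannot say whether tolerating a violation on one unit in a million would make the descendants usable.

Our aim is to answer this question for every graph. We define a *counterfactual gap* $\gamma$, the best constant in an inequality between the violation of invariance and the distance to functions of non-descendants. The theorem of Fawkes and Evans corresponds to $\gamma>0$ almost everywhere.

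We then find the size of $\gamma$ in terms of a percolation probability $\theta$, which depends only on the graph and the domain sizes. For the measure used in their proof we obtain the asymptotically exact value $\gamma=(1+o(1))\theta$. For independent noise we show that $\gamma$ and $\theta$ are polynomially equivalent, even when all variables are binary.

Finally we show that the classification has a phase transition. On a square lattice it is stable if the variables take at least four values. If they take two or three, a function can be far from constant and yet invariant up to an error exponentially small in the depth.

## 2 Background

**Notations.** We fix a finite DAG in which each vertex $w$ takes $k_w\ge2$ values and has $m_w$ parent configurations, with $m_w=1$ for a root. We write $X$ for all variables other than $Z$, and $C=\mathrm{Nd}(Z)$ for the non-descendants of $Z$. A value $c$ of $X_C$ is a *context*. The descendants of $Z$ other than $Z$ are labelled $1,\dots,n$ in topological order, with $n\geq 1$. We put
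$$d=\prod_{v=1}^nk_v,\qquad \alpha_v=k_v^{\,m_v-2}\ge1,\qquad \alpha=\min_{1\le v\le n}\alpha_v .$$

**Structural Causal Models.** We use response functions (Balke and Pearl, 1994). The noise at $w$ is a random function $R_w$ from parent configurations to values, and $X_w=R_w(X_{\mathrm{Pa}(w)})$. A model is a distribution for the tuple $(R_w)_w$. It is *positive* if every tuple has positive probability. In the *uniform model* all tuples are equally likely.

**Measures on Models.** There are two natural normalised Lebesgue measures:

- the *joint measure*, uniform on the simplex of all distributions of $(R_w)_w$;
- the *product measure*, under which the $R_w$ are independent and their laws are drawn independently and uniformly from their own simplices.

Fawkes and Evans prove their classification with the first, while the second matches their assumption of independent noise. We treat both. Under either, almost every model is positive. We use $\Pi,\mathbb E_\Pi$ for the draw of the model and $P,\mathbb E$ within a model.

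### 2.1 Definitions of Approximate Invariance

**Definition 2.1.** For a function $f$ of $X$ with any codomain, let
$$\mathrm{viol}(f)=P\big(f(X(z))\text{ is not the same for all }z\big),\qquad \mathrm{dist}(f)=\min_gP\big(f(X)\ne g(X_C)\big).$$

So $f$ is counterfactually invariant exactly when $\mathrm{viol}(f)=0$. In a positive model, it is a function of $\mathrm{Nd}(Z)$ exactly when $\mathrm{dist}(f)=0$.

Now fix two values $z\ne z'$ and a context $c$. Let $(U,U')$ be the values of the variables $1,\dots,n$ under the interventions $z$ and $z'$, conditional on $X_C=c$. For real functions $f,f'$ of these variables put
$$\mathcal E(f,f')=\mathbb E\big(f(U)-f'(U')\big)^2,\qquad \mathcal V(f,f')=\min_{g\in\mathbb R}\Big\{\mathbb E(f(U)-g)^2+\mathbb E(f'(U')-g)^2\Big\}.$$
We abbreviate $\mathcal E(f)=\mathcal E(f,f)$ and $\mathcal V(f)=\mathcal V(f,f)$.

**Definition 2.2.** The **counterfactual gap** of a positive model is
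$$\gamma=\gamma_c=\inf_{f\text{ non-constant}}\mathcal E(f)/\mathcal V(f).$$

**Relationships Between Definitions.** The gap controls all predictors at once. Proofs are given in the appendix.

**Lemma 2.3.** *In a positive model, for every $t>0$ and every function $f$ of $X$,*
$$\mathrm{dist}(f)\le P(\gamma_{X_C}<t)+(1+1/t)\,\mathrm{viol}(f).$$

The use of a spectral quantity to rule out approximately common functions of two random variables goes back to Witsenhausen (1975).

## 3 Approximate Invariance and the Causal Graph

We begin with an example in which the exact classification is misleading.

**Example 3.1.** Take the uniform model on the binary chain $Z\to X_1\to\dots\to X_n$. It is positive, so its only invariant functions are constant. But the two worlds merge with probability $1/2$ at each step and never separate again. Hence $f=X_n$ has $\mathrm{dist}(f)=1/2$ and $\mathrm{viol}(f)=2^{-n}$.

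The following quantity measures this effect in a general graph.

**Definition 3.1.** Declare each $v\in\{1,\dots,n\}$ open independently with probability $1-1/k_v$. Let $\theta_v$ be the probability that some directed path from $Z$ to $v$ has all its interior vertices open. The **percolation constant** is $\theta=\min_v\theta_v>0$.

**Lemma 3.2.** *In the uniform model $\gamma=\theta$. Moreover, in this model every real $f$ satisfies*
$$(f(x)-f(y))^2\le2n^2d\;\mathcal E(f)\qquad\text{for all }x,y.\tag{1}$$

The probabilities in any positive model are within model-dependent factors of the uniform ones, so its gap is positive. With Lemma 2.3 this recovers the classification of Fawkes and Evans.

The spread of disagreement through uniformly random functions is the damage spreading process of Derrida and Pomeau (1986). Site percolation also gives upper bounds on information flow in Bayesian networks (Evans and Schulman, 1999; Polyanskiy and Wu, 2017). Our problem requires lower bounds, valid for all functions simultaneously after the model has been drawn.

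## 4 Approximate Invariance in Typical Models

Throughout this section the DAG, the domains, the pair $z\neq z'$ and the context are arbitrary.

### 4.1 Percolation Determines the Gap

We first consider the joint measure.

**Theorem 4.1.** *Under the joint measure, for $0<\varepsilon\le1$,*
$$\Pi\big(e^{-\varepsilon}\theta\le\gamma\le e^{\varepsilon}\theta\big)\ \ge\ 1-6d\exp\Big(-\frac{\varepsilon^2d}{36n^2}\Big).$$

Since $n\le\log_2d$, we have $\gamma/\theta\to1$ in probability as $d\to\infty$, however small $\theta$ is. For thirty binary descendants and $\varepsilon=0.1$, the exceptional models have measure below $e^{-300}$ on every graph.

Independent noise is harder. When domains and in-degrees are small, each mechanism is typically far from uniform, and a direct comparison with the uniform model loses a factor exponential in $n$. Nevertheless the same percolation constant controls the gap.

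**Theorem 4.2.** *Let $u=1+2/(\alpha+1)\le2$. Under the product measure the following hold.*

*(i) For $0<\delta<1$, with probability at least $1-\delta$,*
$$\gamma\ \ge\ \Big(\frac{\delta}{64n}\Big)^3\theta^{\,u}.$$

*(ii) $\mathbb E_\Pi\gamma\le3\theta$.*

*(iii) For $0<\varepsilon\le1$, we have $e^{-\varepsilon}\theta\le\gamma_c\le e^{\varepsilon}\theta$ for all contexts simultaneously, except with probability at most*
$$\sum_{v=1}^n m_v^2k_v^2\exp\Big(-\frac{\varepsilon^2\alpha_v}{12n^2}\Big).$$

If every variable takes at least $k$ values then $\alpha\ge k^{k-2}$. So $u<1.02$ already for $k=5$, and (iii) gives $\gamma/\theta\to1$ in probability when $n\to\infty$ with $k\ge\log n$. The proof of (i) bounds $\mathcal E(f,f')/\mathcal V(f,f')$ for all pairs of functions, so it also covers predictors that take $Z$ as an input.

These theorems play the role for counterfactual invariance that the volume bounds of Uhler et al. (2013) play for faithfulness. Nilforoshan et al. (2022) give conditions under which exactly fair policies are constant. We are not aware of an earlier estimate of the typical gap.

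### 4.2 But Independent Noise Has a Price

Theorem 4.2(i) loses a power of $\theta$ and a power of $n$. Neither loss can be removed.

**Proposition 4.3.** *Under the product measure:*

*(a) For each $\alpha\in\{1,4,16,\dots\}$ there are graphs with this value of $\alpha$ and with $\theta=2^{1-n}$, for which $\Pi\big(\gamma\le\theta^{1+1/(6\alpha)}\big)\to1$ as $n\to\infty$.*

*(b) For the binary star with centre $Z$ we have $\theta=1$, but $\Pi(\gamma>3s)\le e^{-ns^2/3}$ for $0<s\le1/4$.*

So the excess exponent $u-1$ has the optimal order $1/\alpha$, and a loss of order at least $\sqrt n$ is necessary. We do not claim that the power $n^3$ is optimal.

### 4.3 When Is the Classification Stable?

We now return to predictors.

**Corollary 4.4.** *Let $\delta,\beta\in(0,1)$.*

*(a) With probability at least $1-\delta$, every function $f$ of $X$ satisfies*
$$\mathrm{dist}(f)\le\beta+(1+1/t)\,\mathrm{viol}(f).$$
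*Under the product measure this holds with $t=(\delta\beta/64n)^3\theta^u$. Under the joint measure it holds with $t=\theta/2$, once $d$ exceeds a bound depending only on $\delta\beta$.*

*(b) There is a binary function $f$ of a single descendant such that, under either measure, with probability at least $1-\delta$,*
$$\mathrm{dist}(f)\ge\delta/12,\qquad\mathrm{viol}(f)\le2(k_Z-1)\theta/\delta.$$

*(c) Take a sequence of graphs with $n\to\infty$, and either measure. Then $\Pi(\gamma\ge n^{-a})\to1$ for some $a$ if and only if, for some $b$, eventually $\theta\ge n^{-b}$.*

Thus, up to polynomial factors, the merging of worlds in Example 3.1 is the only source of approximate invariance in typical models.

**Example 4.1.** Let the covariates be indexed by pairs $(i,j)$ of non-negative integers with $i+j\le L$. If $i+j=L$ the only parent of $(i,j)$ is $Z$. Otherwise its parents are $(i+1,j)$ and $(i,j+1)$. Let every variable take $k$ values. Then $\theta$ is the probability that oriented site percolation on $\mathbb Z^2$, with parameter $1-1/k$ and an open origin, survives for $L$ steps.

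The critical parameter satisfies $2/3<p_c<3/4$ (Couronné, 2023; Balister et al., 1994). Below $p_c$ the survival probability decays exponentially (Aizenman and Barsky, 1987). This gives two regimes.

- For $k\ge4$, $\theta$ is bounded below. As $C$ is empty, Lemma 2.3 applies with a single context. For an absolute constant $K$, under the joint measure all $f$ satisfy $\mathrm{dist}(f)\le K\,\mathrm{viol}(f)$ with probability tending to one. Under the product measure this holds with $K(n/\delta)^3$ in place of $K$, with probability at least $1-\delta$.
- For $k\le3$, Corollary 4.4(b) gives a function that is far from constant and whose violation is exponentially small in $L$.

In both regimes the exactly invariant functions are almost surely constant.

## 5 Conclusion

We have turned the almost everywhere classification of counterfactually invariant functions into a quantitative one, for every DAG with finite domains. A single percolation probability decides whether it extends to approximately invariant functions. Unlike a null set statement, these estimates depend on the measure placed on models. Finding their analogues conditional on a given observational distribution remains open, as does the best power of $n$ in Theorem 4.2.

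## References

Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108.

Balister, P., Bollobás, B. and Stacey, A. (1994). Improved upper bounds for the critical probability of oriented percolation in two dimensions. *Random Structures Algorithms* 5.

Balke, A. and Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. *UAI*.

Barnard, R. W. and Richards, K. C. (2001). A note on the hypergeometric mean value. *Comput. Methods Funct. Theory* 1.

Beigi, S. and Gohari, A. (2015). Monotone measures for non-local correlations. *IEEE Trans. Inform. Theory* 61.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Carlson, B. C. (1965). A hypergeometric mean value. *Proc. Amer. Math. Soc.* 16.

Couronné, O. (2023). An update on lower bounds for the critical values of oriented percolation models. arXiv:2308.11259.

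Derrida, B. and Pomeau, Y. (1986). Random networks of automata: a simple annealed approximation. *Europhys. Lett.* 1.

Evans, W. S. and Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45.

Fawkes, J. and Evans, R. J. (2023). Results on counterfactual invariance. arXiv:2307.08519.

Kusner, M. J., Loftus, J., Russell, C. and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.

Nilforoshan, H., Gaebler, J., Shroff, R. and Goel, S. (2022). Causal conceptions of fairness and their consequences. *ICML*.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. arXiv:1508.06025.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

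Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

Veitch, V., D'Amour, A., Yadlowsky, S. and Eisenstein, J. (2021). Counterfactual invariance to spurious correlations: why and how to pass stress tests. arXiv:2106.00545.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

## A Proofs

We write $H_v$ for the event that the parents of $v$ take different configurations in the two worlds. This always occurs if $Z$ is a parent of $v$.

We represent a uniform point of a simplex by independent $\mathrm{Exp}(1)$ weights divided by their sum. The normalised weights within a block of coordinates are then uniform and independent of the mass of the block. For $G\sim\mathrm{Gamma}(\kappa)$ and $0<s\le1$, Chernoff's bound and $e^{\pm s}-1\mp s\ge s^2/3$ give
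$$\Pi\big(|\log(G/\kappa)|>s\big)\le2e^{-\kappa s^2/3}.\tag{2}$$

### A.1 Definitions of Approximate Invariance

**Proof of Lemma 2.3.** Condition on a context $c$ with $\gamma_c\ge t$, and let $\mathrm{viol}_c$ be the conditional violation of $f$. Let $p_y$ be the average over the two worlds of the probability that $f=y$. The indicators $f_y=\mathbf 1\{f(c,\cdot)=y\}$ satisfy $\mathcal V(f_y)=2p_y(1-p_y)$ and $\sum_y\mathcal E(f_y)\le2\,\mathrm{viol}_c$. Hence
$$1-\max_yp_y\le\sum_yp_y(1-p_y)\le\mathrm{viol}_c/t.$$
Let $g(c)$ maximise $p_y$. In one of the two worlds, $f$ differs from $g(c)$ with probability at most $\mathrm{viol}_c/t$. Since $X=X(Z)$, the observed value $f(X)$ differs from the value in that world with probability at most $\mathrm{viol}_c$. Now average over $c$, bounding the error by one in the remaining contexts. ∎

### A.2 Approximate Invariance and the Causal Graph

**Proof of Lemma 3.2.** Identify the domain of $v$ with $\mathbb Z/k_v$. In the uniform model the values $R_v(a)$, over all $v$ and $a$, are independent and uniform. So $(U,U')$ has the law of $(U,U+\Xi)$, where $U$ is uniform and $\Xi$ is built independently as follows.

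Draw independent uniform $\omega_v\in\mathbb Z/k_v$. Call $v$ *exposed* if $Z$ is a parent of $v$, or if $\Xi_w\ne0$ for some parent $w\in\{1,\dots,v-1\}$. Set $\Xi_v=\omega_v$ if $v$ is exposed, and $\Xi_v=0$ otherwise. Exposure is the event $H_v$. Calling $w$ open when $\omega_w\ne0$ shows that $P(H_v)=\theta_v$.

Expand $f=\sum_\chi\hat f(\chi)\chi$ in the characters $\chi=\prod_v\chi_v$, and put $\lambda_\chi=\mathbb E[1-\mathrm{Re}\,\chi(\Xi)]$. Orthogonality gives
$$\mathcal E(f)=2\sum_{\chi\ne1}\lambda_\chi|\hat f(\chi)|^2,\qquad\mathcal V(f)=2\sum_{\chi\ne1}|\hat f(\chi)|^2.$$

Fix $\chi\ne1$ and let $T=\{v:\chi_v\ne1\}$. For $w\in T$, let $L_w$ be the event that $w$ is exposed and that, after replacing $\omega_w$ by $1$, $\Xi$ vanishes at all later vertices of $T$. This event does not depend on $\omega_w$.

Later coordinates of $\Xi$ depend on $\omega_w$ only through whether it is zero, and their support can only shrink when it is. So on $L_w$, whatever the value of $\omega_w$,
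$$\chi(\Xi)=\chi_w(\omega_w)\prod_{j<w}\chi_j(\Xi_j).$$
This averages to zero over $\omega_w$. As $1-\mathrm{Re}\,\chi\ge0$, we obtain $\lambda_\chi\ge P(L_w)$.

Taking $w=\max T$ gives $\lambda_\chi\ge\theta_w$, with equality if $T=\{w\}$. Hence $\gamma=\theta$.

For (1), let $v=\min T$. If $\omega_1,\dots,\omega_v$ are all non-zero then $\Xi_v\ne0$. In that case $L_w$ holds for the last $w\in T$ with $\Xi_w\ne0$. Therefore
$$\lambda_\chi\ge\frac1n\prod_{j\le v}(1-1/k_j).$$
There are $(k_v-1)\prod_{j>v}k_j$ characters with $\min T=v$, so
$$\sum_{\chi\ne1}\frac1{\lambda_\chi}\le\sum_{v=1}^n\frac{nd\,(k_v-1)}{\prod_{j\le v}(k_j-1)}\le n^2d.$$
By Cauchy–Schwarz,
$$(f(x)-f(y))^2\le4\Big(\sum_{\chi\ne1}|\hat f(\chi)|\Big)^2\le2n^2d\,\mathcal E(f).\qquad∎$$

### A.3 Percolation Determines the Gap

#### A.3.1 The Joint Measure

Inequality (1) bounds effective resistances, so we can argue as in spectral sparsification (Spielman and Srivastava, 2011). We use Theorem 6.2 of Tropp (2012). It states that if $S_r$ are independent, centred, symmetric $N\times N$ matrices with $\mathbb ES_r^p\preceq\frac{p!}2B^{p-2}Y_r^2$ for all integers $p\ge2$, then $\lambda_{\max}(\sum_r S_r)\ge s$ with probability at most
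$$N\exp\Big(-\frac{s^2/2}{\|\sum_rY_r^2\|+Bs}\Big).$$

**Proof of Theorem 4.1.** Write $\bar{\mathcal E},\bar{\mathcal V}$ for the forms of the uniform model. Let $r$ range over the $M$ response tuples that produce the context $c$, and let $x_r,x'_r$ be the resulting values of $U,U'$. The context does not restrict the responses of $Z,1,\dots,n$, so $M\ge2\prod_vk_v^{m_v}\ge2d^2$.

With independent $\mathrm{Exp}(1)$ weights $e_r$, and up to a common factor that cancels in $\gamma$,
$$\mathcal E(f)=\frac1M\sum_re_r(f(x_r)-f(x'_r))^2,$$
$$\mathcal V(f)=\min_g\frac1M\sum_re_r\big[(f(x_r)-g)^2+(f(x_r')-g)^2\big].$$
Setting every $e_r=1$ gives $\bar{\mathcal E}$ and $\bar{\mathcal V}$. Let $s=\varepsilon/3$.

The form $\bar{\mathcal E}$ defines an inner product on the $(d-1)$-dimensional space of functions modulo constants. In an orthonormal basis, let $Y_r$ be the matrix of $f\mapsto(f(x_r)-f(x_r'))^2/M$. Then $\sum_rY_r=I$, and (1) gives $0\preceq Y_r\preceq BI$ with $B=n^2/d$. In particular $\|\sum_rY_r^2\|\le B$.

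For $p\ge2$, the moment $\mathbb E_\Pi(e_r-1)^p=p!\sum_{j=0}^p(-1)^j/j!$ lies in $[0,p!/2]$. Applying Tropp's inequality to $\pm(e_r-1)Y_r$ gives
$$(1-s)\bar{\mathcal E}\le\mathcal E\le(1+s)\bar{\mathcal E},$$
except with probability at most $2d\,e^{-s^2d/(4n^2)}$.

Each of the $2d$ sums $\sum_{r:x_r=x}e_r$ and $\sum_{r:x'_r=x}e_r$ is $\mathrm{Gamma}(M/d)$, and $M/d\ge2d$. By (2),
$$e^{-s}\bar{\mathcal V}\le\mathcal V\le e^s\bar{\mathcal V},$$
except with probability at most $4d\,e^{-2ds^2/3}$.

Since $1-s\ge e^{-2s}$, these two displays and Lemma 3.2 give $e^{-3s}\theta\le\gamma\le e^{3s}\theta$. The failure probabilities sum to at most $6d\,e^{-\varepsilon^2d/(36n^2)}$. ∎

#### A.3.2 A Deterministic Bound

From now on the noise is independent, unless stated otherwise. Conditioning on $X_C=c$ then amounts to substituting $c$ into the structural equations. Define
$$W_v=P(H_v\mid U_{<v}),\qquad W_v'=P(H_v\mid U'_{<v}).$$
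The maximal correlation of two random variables is the supremum of the correlations between real functions of them.

The next proof starts from the variance decomposition used to tensorise maximal correlation (Witsenhausen, 1975; Beigi and Gohari, 2015). We then apply the induction hypothesis a second time, to conditional standard deviations. This allows $W_v$ and $W'_v$ to be small on an exceptional set.

**Lemma A.1.** *Consider a positive model with independent noise, and let $\eta,t\in(0,1]$. Suppose that $R_v(a)$ and $R_v(b)$ have maximal correlation at most $1-\eta$ for all $v\le n$ and $a\ne b$. Put $\beta_v=P(W_v<t)+P(W'_v<t)$. Then for all $f,f'$,*
$$\mathcal E(f,f')\ge\frac{\eta t}2\Big(1-n\eta-\sum_v\beta_v\Big)\mathcal V(f,f').$$

*Proof.* We may assume that the bracket is positive. Let $\mu_0=\eta t/2$ and $\mu_v=(1-\eta)(1-\beta_v)\mu_{v-1}$, so that $\mu_n$ is at least the claimed constant. We show by induction that $\mathcal E\ge\mu_v\mathcal V$ for pairs of functions of the first $v$ coordinates. For $v=0$ we have $\mathcal E=2\mathcal V$.

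For the inductive step write $f=h+\phi$, where $h(U_{<v})=\mathbb E[f(U)\mid U_{<v}]$. Decompose $f'=h'+\phi'$ in the same way using $U'$. Let $\mathcal F$ be generated by $R_1,\dots,R_{v-1}$. Given $\mathcal F$, the variables $\phi(U)$ and $\phi'(U')$ have mean zero. Their conditional standard deviations are functions $\sigma(U_{<v})$ and $\sigma'(U'_{<v})$. With $S=\mathbb E\sigma^2+\mathbb E\sigma'^2$, orthogonality gives
$$\mathcal E(f,f')=\mathcal E(h,h')+\mathcal E(\phi,\phi'),\qquad\mathcal V(f,f')=\mathcal V(h,h')+S.$$
The induction hypothesis handles $(h,h')$, so it suffices to prove $\mathcal E(\phi,\phi')\ge\mu_vS$.

The assumption on $H_v$, and Cauchy–Schwarz off $H_v$, give $\mathbb E[\phi\phi'\mid\mathcal F]\le(1-\eta\mathbf 1_{H_v})\sigma\sigma'$. Thus
$$\begin{aligned}\mathbb E[(\phi-\phi')^2\mid\mathcal F]&\ge(\sigma-\sigma')^2+2\eta\sigma\sigma'\mathbf 1_{H_v}\\&\ge(1-\eta)(\sigma-\sigma')^2+\eta(\sigma^2+\sigma'^2)\mathbf 1_{H_v}.\end{aligned}$$
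Let $S_t=\mathbb E[\sigma^2\mathbf 1\{W_v\ge t\}]+\mathbb E[\sigma'^2\mathbf 1\{W'_v\ge t\}]$. We have $\mathbb E[\sigma^2\mathbf 1_{H_v}]=\mathbb E[\sigma^2W_v]$, and likewise for $\sigma'$. Taking expectations and applying the induction hypothesis to $(\sigma,\sigma')$,
$$\begin{aligned}\mathcal E(\phi,\phi')&\ge(1-\eta)\mu_{v-1}\mathcal V(\sigma,\sigma')+\eta tS_t\\&\ge(1-\eta)\mu_{v-1}\big(\mathcal V(\sigma,\sigma')+2S_t\big),\end{aligned}\tag{3}$$
where we used $\eta t\ge2\mu_{v-1}$.

Split each of $\mathbb E\sigma$ and $\mathbb E\sigma'$ according to whether $W_v$, respectively $W'_v$, is at least $t$. Cauchy–Schwarz gives $\mathbb E\sigma+\mathbb E\sigma'\le\sqrt{2S_t}+\sqrt{\beta_vS}$. Therefore
$$\mathcal V(\sigma,\sigma')=S-\tfrac12(\mathbb E\sigma+\mathbb E\sigma')^2\ge(1-\beta_v)S-2S_t.$$
Substituting into (3) completes the induction. ∎

#### A.3.3 Estimates for Random Mechanisms

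For a non-negative function $W$ of the model, write $\|W\|_*=(\mathbb E_\Pi W^{-1/2})^{-2}$, with $\infty^{-2}=0$. This functional is monotone and positively homogeneous. By the reverse Minkowski inequality it is superadditive.

We first compare a Dirichlet average with a power mean. Inequalities of this kind were studied by Carlson (1965) and Barnard and Richards (2001). We prove the version we need.

**Lemma A.2.** *Let $K\sim\mathrm{Dirichlet}(\kappa,\dots,\kappa)$ on $k\ge2$ points, where $\kappa\ge1$ is an integer. If $u\ge1+2/(\kappa+1)$, then for all $b_i\ge0$,*
$$\Big\|\sum_iK_ib_i^u\Big\|_*\ge\Big(\frac1k\sum_ib_i\Big)^u.$$

*Proof.* With $y_i=b_i^u$, the right side is the power mean $M_{1/u}(y)$, which is non-increasing in $u$. So we may take $u=1+2/(\kappa+1)\in(1,2]$. By monotone convergence we may assume all $y_i>0$.

First let $k=2$, and normalise $y=(1+s,1-s)$. Put $T=K_1-K_2$ and $F_\kappa=\mathbb E_\Pi(1+sT)^{-1/2}$. Direct integration gives
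$$F_1=\frac2{\sqrt{1+s}+\sqrt{1-s}}=M_{1/2}(y)^{-1/2}\in[1,\sqrt2].$$
The variable $T$ is symmetric, with $\mathbb E_\Pi T^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{2\kappa+2i+1}$. For $j\ge1$ this is at most $\tau=3/(2\kappa+1)$ times its value at $\kappa=1$. The even Taylor coefficients of $(1+x)^{-1/2}$ are positive, so
$$F_\kappa\le1+\tau(F_1-1).$$

Next, $1+\tau(\sqrt2-1)\le2^{1/(\kappa+1)}=(\sqrt2)^{u-1}$. This is an equality for $\kappa=1$. For $\kappa=2,3$ it reads $1.248\ldots\le1.259\ldots$ and $1.177\ldots\le1.189\ldots$. For $\kappa\ge4$ it follows from $\tau(\sqrt2-1)\le(\log2)/(\kappa+1)$.

Concavity of $F\mapsto F^{u-1}$ on $[1,\sqrt2]$ now gives $F_\kappa\le F_1^{u-1}$. By Hölder's inequality,
$$M_{1/u}(y)\le M_1(y)^{2-u}M_{1/2}(y)^{u-1}=F_1^{-2(u-1)}\le F_\kappa^{-2},$$
which is the case $k=2$.

For general $k$, let $\Phi(b)=\mathbb E_\Pi(\sum_iK_ib_i^u)^{-1/2}$. Condition on $K_3,\dots,K_k$, and put $w=K_1+K_2$ and $\ell=\sum_{i\ge3}K_ib_i^u$. The sum equals
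$$B(\ell+wb_1^u)+(1-B)(\ell+wb_2^u),\qquad B\sim\mathrm{Beta}(\kappa,\kappa).$$
By the case $k=2$ and convexity of $b\mapsto(\ell+wb^u)^{1/u}$, the conditional expectation of its $-1/2$ power is at most $\big(\ell+w(\frac{b_1+b_2}2)^u\big)^{-1/2}$.

So replacing two coordinates of $b$ by their average cannot decrease $\Phi$. Repeatedly averaging a largest and a smallest coordinate makes $b$ converge to the constant vector with the same mean. Continuity of $\Phi$ finishes the proof. ∎

We now tensorise this inequality, as in reverse hypercontractivity (Borell, 1982). The resulting bound does not deteriorate with the number of vertices.

**Lemma A.3.** *Under the product measure, with $u$ as in Theorem 4.2,*
$$\mathbb E_\Pi P(W_v<t)\le\sqrt t\;\theta_v^{-u/2}\qquad(t>0).$$
*The same holds for $W'_v$.*

*Proof.* Fix a value $x$ of $U_{<v}$. Together with $z$ and $c$, it determines a parent configuration $a_w$ for each $w\le v$, and
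$$\{U_{<v}=x\}=\bigcap_{w<v}\{R_w(a_w)=x_w\}.$$
Given this event the $R_w$ remain independent. So $U'_{<v}$ is generated sequentially by the kernels
$$K_w(i\mid b)=P\big(R_w(b)=i\mid R_w(a_w)=x_w\big).$$
Under $\Pi$ these kernels are independent across $w$, and jointly independent of $P(U_{<v}=x)$. For $b\ne a_w$ the vector $K_w(\cdot\mid b)$ is $\mathrm{Dirichlet}(\alpha_w,\dots,\alpha_w)$. For $b=a_w$ it is the point mass at $x_w$.

Let $h_j(y)$ be the probability of $H_v$ when this process is continued from $U'_{\le j}=y$. Let $\bar h_j(y)$ be the same probability with each Dirichlet vector replaced by the uniform distribution. Then $h_0=W_v(x)$. Also $\bar h_0=\theta_v$, since under the replacement a vertex whose parents disagree itself disagrees with probability $1-1/k_w$.

We claim that $\|h_j(y)\|_*\ge\bar h_j(y)^u$ for all $j$ and $y$. For $j=v-1$ both sides are the same indicator. For the backward step, let $b$ be the parent configuration of $j$ determined by $y,z',c$. Then
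$$h_{j-1}(y)=\sum_iK_j(i\mid b)\,h_j(y,i),$$
and $h_j$ is independent of $K_j$. Apply superadditivity conditional on $K_j$, and then Lemma A.2:
$$\|h_{j-1}(y)\|_*\ge\Big\|\sum_iK_j(i\mid b)\,\bar h_j(y,i)^u\Big\|_*\ge\bar h_{j-1}(y)^u.$$
If $b=a_j$, the last step is instead an equality. This proves the claim.

Hence $\mathbb E_\Pi W_v(x)^{-1/2}\le\theta_v^{-u/2}$, and Markov's inequality gives $\Pi(W_v(x)<t)\le\sqrt t\,\theta_v^{-u/2}$. By the independence noted above,
$$\mathbb E_\Pi P(W_v<t)=\sum_x\mathbb E_\Pi[P(U_{<v}=x)]\;\Pi(W_v(x)<t)\le\sqrt t\,\theta_v^{-u/2}.$$
Exchanging $z$ and $z'$ handles $W'_v$. ∎

**Lemma A.4.** *Let $0<\eta\le1/128$ and $v\le n$. Under the product measure, with probability at least $1-64\eta$, all pairs $R_v(a),R_v(b)$ with $a\ne b$ have maximal correlation at most $1-\eta$.*

*Proof.* Write $k=k_v$ and $m=m_v$, and fix an order for each pair $\{a,b\}$. Let $K_x$ be the law of $R_v(b)$ given $R_v(a)=x$. The squared maximal correlation is at most $\max_{x,x'}d_{\mathrm{TV}}(K_x,K_{x'})$; see Theorem 1 and equations (7) and (9) of Polyanskiy and Wu (2017).

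So if the correlation exceeds $1-\eta$, there are $x,x'$ and a set $A$ with $K_x(A)+K_{x'}(A^c)<2\eta$. In particular, some $K_x$ gives mass below $2\eta$ to some set of size $\lceil k/2\rceil$.

Each such mass is $\mathrm{Beta}(I,J)$, with integers $I=\alpha_v\lceil k/2\rceil$ and $1\le J\le I$. The probability that it is below $2\eta$ equals the probability that a $\mathrm{Binomial}(I+J-1,2\eta)$ variable is at least $I$. This is at most $2^{2I-1}(2\eta)^I$.

Since $I\ge2^{m-2}$ and $I\ge\lceil k/2\rceil$, there are at most $\binom m2\le2^I$ pairs, $k\le2^I$ values of $x$ and $2^k\le4^I$ sets. The union bound is therefore at most $\frac12(128\eta)^I\le64\eta$. ∎

#### A.3.4 The Product Measure

**Proof of Theorem 4.2.** (i) Take
$$\eta=\frac\delta{128n},\qquad t=\Big(\frac\delta{16n}\Big)^2\theta^u.$$
By Lemma A.4, the correlation hypothesis of Lemma A.1 fails with probability at most $\delta/2$. By Lemma A.3, $\mathbb E_\Pi\sum_v\beta_v\le\delta/8$, so $\sum_v\beta_v>1/4$ with probability at most $\delta/2$. Outside these two events, Lemma A.1 gives
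$$\gamma\ge\eta t/4=2^{-17}(\delta/n)^3\theta^u\ge(\delta/64n)^3\theta^u.$$

(ii) Choose $v$ with $\theta_v=\theta$ and a set $A$ of $\lfloor k_v/2\rfloor$ of its values. Let $f=\mathbf 1\{x_v\in A\}$ and $B_a=P(R_v(a)\in A)$. Let $\nu$ be the average over the two worlds of the law of the parent configuration of $v$. Then
$$\mathcal E(f)\le P(H_v),\qquad\mathcal V(f)\ge2\sum_a\nu(a)B_a(1-B_a).$$
Each $B_a$ is $\mathrm{Beta}(I,J)$ with $I=\lfloor k_v/2\rfloor k_v^{m_v-1}$ and $J=\lceil k_v/2\rceil k_v^{m_v-1}$. Either $I=J\ge2$ or $3\le I<J\le2I$. In both cases
$$\mathbb E_\Pi\frac1{B_a(1-B_a)}=2+\frac J{I-1}+\frac I{J-1}\le6.\tag{4}$$
Both $P(H_v)$ and $\nu$ depend only on the mechanisms before $v$. Conditional on those, Jensen's inequality and (4) bound the mean of $1/\mathcal V(f)$ by $3$. Averaging over $\Pi$ gives the uniform model, so $\mathbb E_\Pi P(H_v)=\theta$. Hence $\mathbb E_\Pi\gamma\le3\theta$.

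(iii) Let $s=\varepsilon/(2n)$. Let $G_v(x,y\mid a,b)$ be the total exponential weight of the response functions at $v$ that send $a$ to $x$ and $b$ to $y$. For $a\ne b$ it is $\mathrm{Gamma}(\alpha_v)$. By (2), except with the stated probability, all these weights are within a factor $e^{s}$ of their means. Summing over $y$ shows that the same then holds for the non-zero weights with $a=b$.

In every context, the law of $(U,U')$ is proportional to a product of $n$ such weights. Up to a common constant, $\mathcal E$ and $\mathcal V$ are therefore each within a factor $e^{ns}$ of their values in the uniform model. Lemma 3.2 gives $|\log(\gamma_c/\theta)|\le2ns=\varepsilon$. ∎

### A.4 But Independent Noise Has a Price

**Proof of Proposition 4.3.** (a) Write $\alpha=4^{\ell-1}$ and take the binary chain of Example 3.1. If $\ell\ge2$, add a root with $\ell$ values as a parent of each of $1,\dots,n$. Then $m_v=2\ell$, $\alpha_v=\alpha$ and $\theta=2^{1-n}$.

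For $f=x_n$ we have $\mathcal E(f)=\prod_vB_v$, where the variables $B_v=P(R_v(0,c)\ne R_v(1,c))$ are independent $\mathrm{Beta}(2\alpha,2\alpha)$. The trapezoid inequality for $1/x$ gives
$$-\mathbb E_\Pi\log B_v=\sum_{j=2\alpha}^{4\alpha-1}\frac1j\ge\log2+\frac1{8\alpha}.$$
The proof of Theorem 4.2(ii) shows that $\mathbb E_\Pi[1/\mathcal V(f)]\le3$. The claim follows from the law of large numbers, as $(\log2)/6<1/8$.

(b) For each leaf, the two non-constant response functions have total mass $\mathrm{Beta}(2,2)$. This is at most $s$ with probability at least $s^2$. Independently, with probability $1/3$, each constant function receives at least a third of the remaining mass.

When both occur, each constant function has mass at least $1/4$. Then $f=x_v$ has $\mathcal E(f)\le s$ and $\mathcal V(f)\ge3/8$, so $\gamma\le3s$. The leaves are independent, so $\Pi(\gamma>3s)\le(1-s^2/3)^n$. ∎

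### A.5 Stability of the Classification

**Proof of Corollary 4.4.** (a) Theorems 4.1 and 4.2(i) give $\Pi(\gamma_c<t)\le\delta\beta$ for each $c$. Under either measure, $\gamma_c$ is independent of $P(X_C=c)$. Hence $\mathbb E_\Pi P(\gamma_{X_C}<t)\le\delta\beta$. Apply Markov's inequality and Lemma 2.3.

(b) Take $f=\mathbf 1\{x_v\in A\}$ from the proof of Theorem 4.2(ii). Both measures average to the uniform model, so a union bound over $z'\neq z$ gives $\mathbb E_\Pi\mathrm{viol}(f)\le(k_Z-1)\theta$.

Under the product measure,
$$\mathrm{dist}(f)\ge\sum_aP(X_{\mathrm{Pa}(v)}=a)\,B_a(1-B_a).$$
Under the joint measure,
$$\mathrm{dist}(f)\ge\sum_cP(X_C=c)\,B_c(1-B_c),$$
where $B_c=P(X_v\in A\mid X_C=c)$ is $\mathrm{Beta}(M|A|/k_v,\,M-M|A|/k_v)$.

In each case the Beta variables are independent of the weights, and their parameters satisfy the conditions for (4). Jensen's inequality gives $\mathbb E_\Pi[1/\mathrm{dist}(f)]\le6$. Two applications of Markov's inequality, each at level $\delta/2$, prove (b).

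(c) For the joint measure this is immediate from Theorem 4.1. For the product measure, sufficiency is Theorem 4.2(i) with $\delta=1/n$. Conversely, if no $b$ works, then for every $a$ we have $\theta<n^{-a-1}$ along a subsequence. Along it, Theorem 4.2(ii) gives $\Pi(\gamma\ge n^{-a})\le3/n$. ∎
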